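# A short proof of consistency, with a corrected rate, for penalized likelihood estimation of space–time densities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Space–time density estimation; roughness penalty; symmetrized Kullback–Leibler distance; rate of convergence

## Abstract

We study the penalized likelihood estimator of Begu et al. (2024) for a density on a two-dimensional domain times a time interval. Their main theorem assumes a smooth, bounded log-density and a variance comparison condition. It asserts consistency in symmetrized Kullback–Leibler distance, with rate $n^{-1}\lambda^{-1/2}+\lambda$. We give a short, self-contained proof of consistency under the same assumptions. The stated rate is false in general. Our proof gives $n^{-1}\lambda^{-3/4}+\lambda$ when the true log-density also belongs to the estimation space, which imposes Neumann boundary conditions. Otherwise an approximation error replaces the term $\lambda$. Two examples satisfying the original assumptions show that both corrections are necessary. The proof rests on the first-order optimality condition and one Sobolev-type inequality, and uses neither eigenvalue asymptotics nor an auxiliary estimator.

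## 1. Introduction

Disease reports and earthquake catalogs record events by location and time, often over regions of complicated shape. Penalized likelihood is a natural way to estimate the density of such events. It was introduced by Good and Gaskins (1971), applied to the log-density by Silverman (1982), and given a general theory by Gu and Qiu (1993). Laplacian penalties were used on planar regions by Ferraccioli et al. (2021) and on surfaces by Arnone et al. (2022). Begu et al. (2024) added time. Their Theorem 2 states that the estimator $\hat g$ of the log-density $g_0$ is consistent when $\lambda\to0$ and $n\lambda^{1/2}\to\infty$, and that

$$D_{sKL}(\hat g,g_0)=O(n^{-1}\lambda^{-1/2}+\lambda). \tag{1}$$

The usual route to such results is that of Gu and Qiu (1993), on whose theorem Begu et al. rely; see also Gu (2013, Chapter 9). One diagonalizes the penalty against the covariance form and determines the growth of the eigenvalues. One then bounds the error of a linearized estimator by Fourier series, and compares that estimator with $\hat g$. Among later treatments, Huang and Su (2021) combine eigenanalysis with a population version of the estimator. Marteau-Ferey et al. (2019) use self-concordance, a bias–variance decomposition and a capacity condition.

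In this work, we bound the error of $\hat g$ directly, with no eigenvalues and no intermediate estimator. The closest argument we know is that of Eggermont and LaRiccia (2006, Sections 2 and 5) for least squares splines on an interval. From them we take the $\lambda$-dependent Sobolev norm and the control of the noise through a bound on point evaluations. The observation that the optimality condition produces $D_{sKL}$ is already in Gu and Qiu (1993) and Begu et al. (2024). We join these two ideas by noting that the variance assumption is a pointwise lower bound on the estimated density.

We prove the consistency assertion in full. We cannot prove (1), because it is false, even for the uniform density on a cube. We therefore prove a corrected rate and show that each correction is needed.

Section 2 recalls the estimator, Section 3 states the results, and Section 4 discusses their scope. Appendix A contains the whole proof of consistency and of the rate. Appendix B contains the counterexamples.

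## 2. Space–time density estimation

Let $\mathcal D$ be a compact connected region of the plane or of a smooth Riemannian surface, with Lipschitz boundary, possibly empty. Put $\mathcal D_T=\mathcal D\times[0,T]$. Unmarked integrals are over $\mathcal D_T$, and $\|\cdot\|$ is the norm of $L^2(\mathcal D_T)$.

The observations $X_i=(\mathbf p_i,t_i)$, $i=1,\dots,n$, are independent with density $f_0=e^{g_0}$. Write $P_nu=n^{-1}\sum_iu(X_i)$ and $Pu=\int uf_0$. The estimator is $\hat f=e^{\hat g}$, where $\hat g$ minimizes

$$L(g)=-P_ng+\int e^g+\lambda\,b(g,g),\qquad b(u,v)=\int\big(\Delta_{\mathcal D}u\,\Delta_{\mathcal D}v+u_{tt}v_{tt}\big),$$

over the space $V$ defined below. We abbreviate $b(u)=b(u,u)$. As in the theorem of Begu et al., space and time share one deterministic smoothing parameter $\lambda=\lambda_n$, which we may take in $(0,1]$.

## 3. Theoretical properties

### 3.1. Functional setting and optimality condition

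The estimation space is

$$V=\{u\in H^2(\mathcal D_T):\ \nabla_{\mathcal D}u\cdot\boldsymbol n=0\text{ on }\partial\mathcal D\times[0,T],\ \ u_t=0\text{ at }t=0,T\}.$$

Begu et al. do not list the mixed space–time derivatives, but these are automatically square integrable (Lions and Magenes, 1972, Chapter 1). We equip $V$ with the Hilbertian norm

$$\|u\|_\lambda^2=\|u\|^2+\lambda b(u).$$

We use Green's formula and the three-dimensional Sobolev embeddings $H^1\subset L^6$ and $H^2\subset C(\mathcal D_T)$ (Adams and Fournier, 2003).

As in the original theorem, $\hat g\in V$ is given as the minimizer of $L$. Differentiating $L(\hat g+su)$ at $s=0$ yields

$$\int(\hat f-f_0)u+2\lambda b(\hat g,u)=(P_n-P)u,\qquad u\in V. \tag{2}$$

The choice $u=1$ shows that $\int\hat f=1$. The loss is

$$D_{sKL}(\hat g,g_0)=\int(\hat f-f_0)(\hat g-g_0),$$

which is the first term of (2) at $u=\hat g-g_0$.

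### 3.2. Consistency and rate of convergence

The assumptions are those of Begu et al. Let $\mathrm{Var}_g$ denote variance under the density proportional to $e^g$. Their linearized estimator $\hat g_*$, defined up to an additive constant, minimizes

$$L_*(g)=-(P_n-P)g+1+\mathrm{Var}_{g_0}(g-g_0)+\lambda b(g).$$

It appears in Assumption 2 but plays no part in our proof of Theorem 1.

**Assumption 1.** The function $g_0$ is twice differentiable, $b(g_0)<\infty$, and $|g_0|\le M$ for some constant $M$.

**Assumption 2.** There is a constant $c>0$ such that, with probability tending to one, some convex set $B_0$ around $g_0$ contains $\hat g$ and $\hat g_*$, and $c\,\mathrm{Var}_{g_0}(u)\le\mathrm{Var}_g(u)$ for all $g\in B_0$ and $u\in V$.

The original statement leaves the probabilistic qualifiers implicit, and we read the $O$ in (1) as $O_P$. Some qualifier is needed in Assumption 2: the proof of Theorem 1(ii) shows that it cannot hold for every sample once $\lambda$ is small.

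Assumption 1 does not place $g_0$ in $V$. We therefore introduce the approximation error

$$a(\lambda)=\inf\big\{\|v-g_0\|^2+\lambda b(v):\ v\in V,\ \|v\|_\infty\le M\big\}.$$

If $g_0\in V$, then $a(\lambda)\le\lambda b(g_0)$. In every case $a(\lambda)\to0$ as $\lambda\to0$. Indeed, smooth functions bounded by $M$ and compactly supported in the interior of $\mathcal D_T$ belong to $V$ and approximate $g_0$ in $L^2$.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\lambda\to0$.*

*(i) We have $D_{sKL}(\hat g,g_0)=O_P\big(n^{-1}\lambda^{-3/4}+a(\lambda)\big)$. In particular, if $g_0\in V$,*

$$D_{sKL}(\hat g,g_0)=O_P(n^{-1}\lambda^{-3/4}+\lambda). \tag{3}$$

*(ii) Necessarily $n\lambda^{3/4}\to\infty$, and $D_{sKL}(\hat g,g_0)\to0$ in probability.*

**Proof.** See Appendix A. □

Part (ii) contains the original consistency assertion. It requires neither $g_0\in V$ nor a stronger condition on $\lambda$.

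### 3.3. Necessity of the corrections

**Theorem 2.** *Let $\mathcal D=[0,1]^2$ and $T=1$. In each case below, $\hat g$ exists, Assumptions 1 and 2 hold, and the stated inequality holds for some $c'>0$ with probability tending to one.*

*(i) If $f_0=1$, $\lambda\to0$ and $n\lambda^{3/2}\to\infty$, then $D_{sKL}(\hat g,g_0)\ge c'n^{-1}\lambda^{-3/4}$.*

*(ii) If $f_0\propto e^{\theta t}$, with $\theta>0$ fixed and small enough, and $\lambda=n^{-1/2}$, then $D_{sKL}(\hat g,g_0)\ge c'\lambda^{3/4}$.*

**Proof.** See Appendix B. □

Take $\lambda=n^{-3/5}$ in (i). The error is then at least of order $n^{-11/20}$, whereas (1) would give $O_P(n^{-12/20})$. In (ii) the error is at least of order $n^{-3/8}$, whereas both (1) and (3) would give $O_P(n^{-1/2})$. Thus the exponent $3/4$ in (3) cannot be lowered, and the condition $g_0\in V$ cannot be dropped.

**Remark 1.** The exponent in (1) comes from Lemma 4 of Begu et al. That lemma gives the spatial and temporal eigenvalues a common index and concludes that the $j$th eigenvalue of $b$ has order $j^2$. All pairs of indices must be counted. On the cube this gives order $j^{4/3}$; see (B.1).

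## 4. Discussion and future research directions

The proof of Theorem 1(i) depends on the dimension only through Lemma 1. For a purely spatial problem it gives the exponent $1/2$ (Remark 2), so the extra factor $\lambda^{-1/4}$ is the cost of the time variable. Appendix A also applies to separate smoothing parameters in space and time, provided their ratio stays bounded away from zero and infinity.

If Assumption 1 holds, $g_0\in V$, $\lambda\to0$ and $n\lambda^{3/2}\to\infty$, then (3) holds without Assumption 2 (Remark 4). This range includes $\lambda=n^{-4/7}$, for which (3) is $O_P(n^{-4/7})$, the familiar squared-error rate for two derivatives in three variables (Stone, 1982). We have not treated smaller $\lambda$ without Assumption 2, or data-driven choices of $\lambda$.

## Appendix A. Proof of Theorem 1

Constants denoted by $C$ depend only on $\mathcal D$, $T$, $M$ and $c$.

The first lemma is a form of Agmon's inequality (Agmon, 2010). We prove it by the classical level-set method (Stampacchia, 1965; Ladyzhenskaya and Ural'tseva, 1968), which needs no elliptic regularity.

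**Lemma 1.** *There is a constant $C_0$, depending only on $\mathcal D_T$, such that*

$$\|u\|_\infty^2\le\kappa\|u\|_\lambda^2\quad\text{for all }u\in V,\qquad\text{where }\kappa=C_0\lambda^{-3/4}.$$

**Proof.** We may assume that $H=\|u\|_\infty=\max u>0$. Put $F=u-\Delta_{\mathcal D}u-u_{tt}$. For $0\le s<H$, let $w=(u-s)_+$, let $\mu(s)$ be the volume of $\{u>s\}$, and let $y(s)=\int w=\int_s^H\mu>0$. Hölder's inequality, the embedding $H^1\subset L^6$ and Green's formula give

$$\|w\|^2\le C\mu^{2/3}\int(w^2+|\nabla w|^2)\le C\mu^{2/3}\int Fw\le C\mu^{2/3}\|F\|\,\|w\|.$$

Hence $y\le\mu^{1/2}\|w\|\le C\|F\|\mu^{7/6}$. Since $y'=-\mu$ almost everywhere, this says that $1\le-C\|F\|^{6/7}(y^{1/7})'$. Integrating over $[H/2,H]$, we obtain

$$H^7\le C\|F\|^6y(H/2)\le 2C\|F\|^6\|u\|^2/H.$$

Thus $H^2\le C\|F\|^{3/2}\|u\|^{1/2}$. Finally, $\|F\|\le2\lambda^{-1/2}\|u\|_\lambda$ and $\|u\|\le\|u\|_\lambda$. □

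The next lemma is the analogue of Lemma 1 of Eggermont and LaRiccia (2006).

**Lemma 2.** *The variable $S=\sup\{|(P_n-P)u|:u\in V,\ \|u\|_\lambda\le1\}$ satisfies $\mathbb ES^2\le\kappa/n$.*

**Proof.** Take any orthonormal sequence $(u_j)$ with dense span in $(V,\|\cdot\|_\lambda)$. Applying Lemma 1 to $\sum_{j\le J}u_j(x)u_j$ at the point $x$ gives $\sum_{j\le J}u_j(x)^2\le\kappa$ for every $J$. By Parseval's identity and independence,

$$\mathbb ES^2=\sum_j\mathbb E\big[(P_n-P)u_j\big]^2\le\frac1n\sum_jP(u_j^2)\le\frac\kappa n.\qquad\square$$

**Proof of Theorem 1(i).** Write $D=D_{sKL}(\hat g,g_0)$ and $m=\min(c,1)e^{-M}$. Let $E_n$ be the event that $\hat f\ge m$ everywhere.

*Step 1: the variance inequality implies $E_n$.* Otherwise $\hat f<m$ on some interior ball. A nonzero smooth $u$ supported in that ball, with $Pu=0$, would satisfy

$$\mathrm{Var}_{\hat g}(u)\le\int u^2\hat f<m\|u\|^2\le c\,\mathrm{Var}_{g_0}(u),$$

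a contradiction. So $\mathbb P(E_n)\to1$. On $E_n$ both densities are at least $m$, and the mean value theorem gives

$$m\|\hat g-g_0\|^2\le D. \tag{A.1}$$

We work on $E_n$ from now on.

*Step 2: the case $g_0\in V$.* Put $h=\hat g-g_0$ and $Q=D+\lambda b(h)$. By (A.1), $m\|h\|_\lambda^2\le Q$. Take $u=h$ in (2). Since $2b(\hat g,h)=b(\hat g)+b(h)-b(g_0)$,

$$Q\le S\|h\|_\lambda+\lambda b(g_0)\le\frac Q2+\frac{S^2}{2m}+\lambda b(g_0).$$

Therefore

$$D\le S^2/m+2\lambda b(g_0),$$

and Lemma 2 proves (3).

*Step 3: general $g_0$.* Let $v\in V$ with $\|v\|_\infty\le M$. Put $w=v-g_0$, $h=\hat g-v$ and $Q=D+\lambda b(h)$. Now (A.1) gives $\|h\|_\lambda\le(Q/m)^{1/2}+\|w\|$, and taking $u=h$ in (2) gives

$$Q\le S(Q/m)^{1/2}+S\|w\|+\lambda b(v)+\int(\hat f-f_0)w. \tag{A.2}$$

For real $x$ and $z$,

$$(e^x-1)z\le\tfrac12x(e^x-1)+z(e^{2z}-1).$$

Indeed, both terms on the right are nonnegative, so only the case $xz>0$ matters. There the first term suffices if $|z|\le|x|/2$, and the second suffices otherwise.

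Apply this with $x=\hat g-g_0$ and $z=w$, and integrate against $f_0$. Since $|w|\le2M$, the integral in (A.2) is at most $D/2+C\|w\|^2$. Using also $D\le Q$ and $S(Q/m)^{1/2}\le Q/4+S^2/m$, we get

$$D\le Q\le C\big(S^2+\|w\|^2+\lambda b(v)\big).$$

Take the infimum over $v$ and apply Lemma 2. □

**Proof of Theorem 1(ii).** We show that on $E_n$ a fixed ball with radius of order $\lambda^{1/4}$ must contain an observation. The device of testing against a high power of a cutoff is standard for nonlinear elliptic inequalities (Mitidieri and Pohozaev, 2001).

Work in coordinates centered at an interior point of $\mathcal D_T$, and let $U_r$ be the coordinate ball of small radius $r$. Fix a nonzero smooth $\chi$, compactly supported in the open unit ball, with $0\le\chi\le1$. Set $\psi(x)=\chi(x/r)^8$ and $A=\Delta_{\mathcal D}^2+\partial_t^4$. Every derivative of $\chi^8$ of order at most four contains the factor $\chi^4$, so $|A\psi|\le Cr^{-4}\psi^{1/2}$.

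Suppose that $E_n$ holds and that $U_r$ contains no observation. Then $P_n\psi=0$. Also $|\hat g|\le C\hat f^{1/2}$, because $\hat g\ge\log m$. By (2), integration by parts and the Cauchy–Schwarz inequality,

$$\int\hat f\psi=-2\lambda\int\hat g\,A\psi\le C\lambda r^{-4}\int_{U_r}(\hat f\psi)^{1/2}\le C\lambda r^{-5/2}\Big(\int\hat f\psi\Big)^{1/2}.$$

Since $\int\hat f\psi\ge m\int\psi\ge r^3/C$, it follows that $r\le C_1\lambda^{1/4}$ for a constant $C_1$.

Now take $r=2C_1\lambda^{1/4}$, with $n$ large. If $U_r$ contains no observation, $E_n$ fails. Hence

$$\mathbb P(E_n^c)\ge(1-C\lambda^{3/4})^n\ge\exp(-2Cn\lambda^{3/4}).$$

The left side tends to zero, so $n\lambda^{3/4}\to\infty$. Consistency follows from (i) and $a(\lambda)\to0$. □

**Remark 2.** In two dimensions, the embedding $W^{1,1}\subset L^2$ replaces $\mu^{2/3}$ by $\mu$ in the proof of Lemma 1. Then $y\le C\|F\|\mu^{3/2}$ and $H^2\le C\|F\|\|u\|$, so that $\kappa=C_0\lambda^{-1/2}$.

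**Remark 3.** For a closed surface $\mathcal D$, Begu et al. print the temporal boundary condition at $t=0$ only. Lemma 1 holds on that larger space too. Extend $u$ to time $T+s$ by $3u(\mathbf p,T-s)-2u(\mathbf p,T-2s)$, cut it off smoothly in $s$, and apply the lemma on a longer interval. This increases $\|u\|_\lambda$ by at most a constant factor. The rest of the proof is unchanged.

## Appendix B. Proof of Theorem 2

To verify Assumption 2 we use a standard localization by convexity; compare Huang and Su (2021). The following lemma holds on any of our domains, for whichever of the two minimizers exist.

**Lemma 3.** *Let $|g_0|\le M$. There is $\delta>0$, depending only on $M$, with the following property. If $v\in V$, $\|v\|_\infty\le M$ and*

$$\kappa\big(S^2+\|v-g_0\|^2+\lambda b(v)\big)\le\delta,$$

*then $\|\hat g-v\|_\infty\le1$. The same holds for $\hat g_*$, normalized by $P(\hat g_*-v)=0$.*

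**Proof.** Let $\|u\|_\lambda=\kappa^{-1/2}$, so that $\|u\|_\infty\le1$. Then

$$L(v+u)-L(v)=-(P_n-P)u+\int(e^v-f_0)u+2\lambda b(v,u)+\int e^v(e^u-1-u)+\lambda b(u).$$

If also $Pu=0$, then

$$L_*(v+u)-L_*(v)=-(P_n-P)u+2P\big((v-g_0)u\big)+2\lambda b(v,u)+P(u^2)+\lambda b(u).$$

In each line the first three terms have total size at most $C\delta^{1/2}\|u\|_\lambda^2$, with $C$ depending only on $M$. The last two sum to at least $\frac12e^{-M-1}\|u\|_\lambda^2$. Both differences are therefore positive for small $\delta$. By convexity the minimizers lie within $\|\cdot\|_\lambda$-distance $\kappa^{-1/2}$ of $v$, and Lemma 1 concludes the proof. □

**Proof of Theorem 2.** For $k\in\mathbb N_0^3$, let $e_k$ be the function $\cos(\pi k_1p_1)\cos(\pi k_2p_2)\cos(\pi k_3t)$, normalized in $L^2$. These functions lie in $V$, form an orthonormal basis of $L^2$, and satisfy $e_k^2\le8$. Green's formula gives, for $u\in V$,

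$$b(u,e_k)=\rho_k\int ue_k,\qquad\rho_k=\pi^4\big((k_1^2+k_2^2)^2+k_3^4\big). \tag{B.1}$$

*Existence.* Cosine expansion shows that $b^{1/2}$ is equivalent to the $H^2$ norm on the functions in $V$ with integral zero. With $\bar g=\int g$, Jensen's inequality then gives

$$L(g)\ge e^{\bar g}-\bar g+\lambda b(g)-Cb(g)^{1/2}.$$

So $L$ is coercive, continuous and strictly convex on the Hilbert space $V$, and has a unique minimizer. The same is true of $L_*$ on $\{g\in V:Pg=0\}$.

*The assumptions.* For $\theta\le1$, Assumption 1 holds in both cases with $M=1$. Also $\kappa S^2\to0$ in probability, by Lemma 2 and $n\lambda^{3/2}\to\infty$.

In case (i), take $v=g_0=0$. In case (ii), $g_0$ is $\theta t$ plus a constant. For large $n$, put $\varepsilon=\lambda^{1/4}<1/2$ and $v(\mathbf p,t)=g_0(\mathbf p,\varphi(t))$, where

$$\varphi(t)=\frac{t^2+\varepsilon^2}{2\varepsilon}\ \text{ on }[0,\varepsilon],\qquad\varphi(t)=t\ \text{ on }[\varepsilon,\tfrac12],\qquad\varphi(1-t)=1-\varphi(t).$$

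Then $v\in V$, $\|v\|_\infty\le1$ and $\|v-g_0\|^2+\lambda b(v)\le3\theta^2\lambda^{3/4}$. Fix $\theta\in(0,1]$ with $3C_0\theta^2\le\delta/2$.

In both cases, with probability tending to one, Lemma 3 places $\hat g$ and $\hat g_*$ in $B_0=\{g:\|g\|_\infty\le4\}$. This remains true if $\hat g_*$ is normalized as a log-density, since its oscillation is at most $4$. For $g\in B_0$ we have $e^g/\int e^g\ge e^{-9}f_0$. A variance is the minimal mean square deviation from a constant, so Assumption 2 holds with $c=e^{-9}$.

*A common lower bound.* Let $K=\{k\ne0:2\lambda\rho_k\le1\}$. By (B.1), its cardinality is $N\asymp\lambda^{-3/4}$. Put $\xi_k=(P_n-P)e_k$ and $\beta_k=2\lambda\rho_k\int g_0e_k$. Equation (2) gives

$$\xi_k-\beta_k=\int(\hat f-f_0)e_k+2\lambda\rho_k\int(\hat g-g_0)e_k.$$

When $\hat g\in B_0$, Bessel's inequality and the mean value theorem yield

$$\sum_{k\in K}(\xi_k-\beta_k)^2\le2\|\hat f-f_0\|^2+2\|\hat g-g_0\|^2\le C\,D_{sKL}(\hat g,g_0). \tag{B.2}$$

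Write $W=\sum_{k\in K}\xi_k^2$.

*Case (i).* Here $\beta_k=0$ and $\mathbb EW=N/n$. Moreover $W=n^{-2}\sum_{i,j}G(X_i,X_j)$, where $G(x,y)=\sum_{k\in K}e_k(x)e_k(y)$. Since $G$ integrates to zero in each variable, the terms with $i\le j$ are pairwise uncorrelated. Also $G(x,x)\le8N$ and $\mathbb E\,G(X_1,X_2)^2=N$. Hence

$$\frac{\mathrm{Var}(W)}{(\mathbb EW)^2}\le\frac{64}{n}+\frac2N\longrightarrow0.$$

Thus $W\ge N/(2n)$ with probability tending to one, and (B.2) proves (i).

*Case (ii).* For $k=(0,0,j)$ with $j$ odd, direct integration gives $\beta_k=-4\sqrt2\,\pi^2\theta\lambda j^2$. Summing the squares over odd $j\le(2\lambda)^{-1/4}/\pi$ shows that $\sum_{k\in K}\beta_k^2\ge\theta^2\lambda^{3/4}/C$ for large $n$. On the other hand, $\mathbb EW\le8N/n=O(n^{-5/8})=o(\lambda^{3/4})$. The triangle inequality in $\ell^2(K)$ and (B.2) prove (ii). □

**Remark 4.** On a general domain, suppose that Assumption 1 holds, $g_0\in V$, $\lambda\to0$ and $n\lambda^{3/2}\to\infty$. Lemmas 2 and 3, with $v=g_0$, give $\hat f\ge e^{-M-1}$ with probability tending to one. Step 2 of Appendix A needs only such a lower bound, so (3) follows without Assumption 2.

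**Remark 5.** The counterexamples with $\lambda=n^{-3/5}$ and $\lambda=n^{-1/2}$ even satisfy Assumption 2 for all large $n$, almost surely. Changing one observation changes $S$ by at most $2\kappa^{1/2}/n$. For each $\eta>0$, the bounded differences inequality (McDiarmid, 1989) therefore gives

$$\mathbb P\big(S>\mathbb ES+\eta\kappa^{-1/2}\big)\le\exp\big(-\eta^2n/(2\kappa^2)\big).$$

These bounds are summable in $n$, so $\kappa S^2\to0$ almost surely.
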